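# Additive inverse regression with unknown random design: exact variance and minimax rates

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hildebrandt, Bissantz and Dette (2014) proved asymptotic normality of a marginal integration estimator in additive inverse regression with a convolution operator. That estimator requires the design density, and its rate is enclosed between two bounds which in general differ. We construct an estimator which does not use the design density. It is asymptotically normal if the errors have two moments, and its asymptotic variance is the sum of the oracle variances of the components. We also determine the pointwise minimax rate, which is the classical deconvolution rate plus an explicit term caused by the tails of the design. For example, with normal predictors and a Gamma convolution function the rate is polynomial if and only if the shape parameter is an integer. The limit theorem holds at every rate slower than the minimax rate and extends to stationary ergodic errors.

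Mathematical subject codes: primary, 62G08; secondary, 62G20, 62C20

## 1 Introduction

Telescopes and microscopes record a blurred and noisy version of the object of interest. Recovering the object is a statistical inverse problem [see Mair and Ruymgaart (1996) or Cavalier (2008)]. We study the model

$$Y_i=g(X_i)+\varepsilon_i,\qquad g=\psi*\theta,\qquad i=1,\dots,n,\tag{1.1}$$

where the predictors $X_i\in\mathbb R^d$ are random and $\psi$ is known and not periodic. The signal is additive,

$$\theta(x)=\theta_0+\theta_1(x_1)+\dots+\theta_m(x_m),\qquad x_j\in\mathbb R^{d_j},\quad d_1+\dots+d_m=d,\tag{1.2}$$

and is to be estimated at a given point. The case $m=1$ is the unrestricted model.

Hildebrandt et al. (2014, Theorems 3.1 and 3.5) established asymptotic normality of Fourier estimators in this model. They assume that the design density $f$ is known and that all moments of the errors exist. Their upper and lower bounds for the variance differ by the factor $f(1/a_n,\dots,1/a_n)$, where $a_n\to0$ is a truncation parameter. For normal predictors their conditions only admit bandwidths which decrease logarithmically.

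Bissantz et al. (2013) replaced marginal integration by smooth backfitting, which involves only the marginal densities. Their variance bounds have a gap of the same kind, and their condition (3.2) excludes the bandwidth that gives the classical deconvolution rate. Neither paper contains a minimax lower bound.

Optimal rates are known for periodic convolutions, both in additive models [Klemelä and Mammen (2010)] and for irregular designs [Pensky (2013), Benhaddou (2026)]. The tails of the design play no role there. In density deconvolution, the tails of the target density affect the rate if the Fourier transform of the error density has zeros [Belomestny and Goldenshluger (2021)]. The effect described below occurs without such zeros.

This paper makes three contributions. First, we prove a central limit theorem with an explicit variance for an estimator which uses neither the design density nor a truncation parameter. Second, we give matching upper and lower bounds for the minimax risk. To our knowledge these are the first such bounds for model (1.1) with an unbounded random design. They show exactly when the tails of the design slow down estimation, and by how much. Third, we replace the MA($q$) errors of Hildebrandt et al. (2014) by arbitrary stationary ergodic errors with finite variance.

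The construction draws on several known ideas. Smoothing an undersmoothed additive fit a second time appears in Horowitz et al. (2006) and Gregory et al. (2021). Our weights are minimax linear weights in the sense of Donoho (1994). We bound their risk by a comparison with weights based on the true design, as in Hirshberg et al. (2019) and Hirshberg and Wager (2021) [see also Pathak et al. (2024)]. Tuo and Zou (2024) prove asymptotic normality for linear functionals of kernel ridge regression and recommend the order of the penalty used here. Their results concern compact domains and designs comparable to the uniform one.

Section 2 contains the estimator and the assumptions, and Section 3 the main results. Dependent errors are treated in Section 4. All proofs are in Section 5.

## 2 Preliminaries

The predictors are independent copies of $\xi=(\xi_1,\dots,\xi_m)$, and $\xi_j$ has density $f_j$. The law of $\xi$ may depend on $n$. The errors are independent of the predictors and have a fixed law with mean zero and variance $\sigma^2\in(0,\infty)$. Except in Section 4 they are independent. The letters $c,C$ denote positive constants which do not depend on $n$.

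After a translation, the point of interest is the origin. We write

$$p_j=f_j(0),\qquad N_j=np_j,\qquad \Phi_u(\nu)=\int e^{i\langle\nu,z\rangle}u(z)\,dz .$$

Let $\psi$ be integrable with $\int\psi=1$, and let $\psi_j$ be its marginals. Then $g(x)=\theta_0+\sum_jg_j(x_j)$ with $g_j=\psi_j*\theta_j$.

### 2.1 The estimator

Fix $r\ge0$ and put $\rho(z)=(1+|z|)^r$. Fix $t_j\in(d_j/2,\,d_j/2+\beta_j]$, where $\beta_j$ is the degree of ill-posedness from Assumption 1 below. Let $\mathcal H$ be the Hilbert space of functions $u(x)=u_0+\sum_ju_j(x_j)$ with finite norm

$$\|u\|^2=u_0^2+\sum_{j=1}^m\Big(\|u_j\|_{H^{t_j}}^2+\int u_j^2\rho\Big),$$

where $H^t$ is the Sobolev space of order $t$. For smoothness indices $s_j>0$ and a radius $L>0$ we consider the signal class

$$\Theta=\big\{\theta\text{ of the form (1.2)}:\ \max_j\|\theta_j\|_{C^{s_j}}\le L,\ \|\psi*\theta\|\le L\big\}.$$

Here $C^s$ is the Hölder space of order $s$.

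In each dimension $d_j$, let $K$ be a real even Schwartz function such that $\Phi_K$ has compact support and equals one near the origin. For bandwidths $h_j\to0$ define

$$W_j(z)=\frac1{(2\pi)^{d_j}}\int e^{i\langle\nu,z\rangle}\frac{\Phi_K(h_j\nu)}{\Phi_{\psi_j}(\nu)}\,d\nu,\qquad \ell(u)=u_0+\sum_{j=1}^m\int W_ju_j .$$

The estimator of $\theta(0)$ applies this Fourier inversion to a lightly penalized least squares fit:

$$\hat\theta=\ell(\hat g),\qquad \hat g=\operatorname*{argmin}_{u\in\mathcal H}\Big\{\sum_{i=1}^n(Y_i-u(X_i))^2+\|u\|^2\Big\}.\tag{2.1}$$

We identify bounded linear functionals on $\mathcal H$ with their representers. Let $e_x$ be evaluation at $x$, and put $Zw=\sum_iw_ie_{X_i}$ for $w\in\mathbb R^n$. Then $\hat g=Z(I+Z^*Z)^{-1}Y$, and therefore

$$\hat\theta=\sum_{i=1}^n\hat w_iY_i,\qquad \hat w=(I+Z^*Z)^{-1}Z^*\ell .\tag{2.2}$$

Any equivalent Hilbert norm on $\mathcal H$ may be used. For $d_j=t_j=1$ and $r=0$, one can take the norm with reproducing kernel $1+\sum_je^{-|x_j-y_j|}$.

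### 2.2 Technical assumptions

All conditions are required for $j=1,\dots,m$.

**Assumption 1.**

(A) For some $\beta_j>0$ we have $|\Phi_{\psi_j}(\nu)|\ge c(1+|\nu|)^{-\beta_j}$. For almost every $\nu$, the limit $A_j(\nu)=\lim_{h\to0}h^{\beta_j}/\Phi_{\psi_j}(\nu/h)$ exists and is not zero.

(B) Away from the origin, the tempered distribution
$$k_j(z)=(2\pi)^{-d_j}\int e^{i\langle\nu,z\rangle}\,\Phi_{\psi_j}(\nu)^{-1}\,d\nu$$
is a smooth function. This function and all its derivatives are integrable over $\{|z|>1\}$.

We call $k_j$ the inverse kernel, because formally $\theta_j(0)=\int k_jg_j$.

**Assumption 2.** There are constants $\kappa>0$ and $\delta\in(0,1]$ with the following properties.

(A) $\operatorname{Var}\big(\sum_ju_j(\xi_j)\big)\ge\kappa\sum_j\operatorname{Var}u_j(\xi_j)$ whenever the $u_j(\xi_j)$ are square integrable.

(B) $N_j\to\infty$, and $f_j(z)/p_j\to1$ as $z\to0$, uniformly in $n$. Moreover $1/2\le f_j(z)/p_j\le2$ for $|z|\le\delta$.

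(C) For $l\ne j$, the pair $(\xi_j,\xi_l)$ has a density satisfying $f_{jl}(y,z)\le Cp_jf_l(z)$ for $|y|\le\delta$ and all $z$.

(D) Put $F_j(y,\eta)=P(|\xi_j-y|\le\eta)$. For every $\eta>0$, $nF_j(\xi_j,\eta)\to\infty$ in probability.

The last assumption is used only for the lower bound. By a cube we mean a set $a+[0,1)^{d_j}$ with $a\in\mathbb Z^{d_j}$.

**Assumption 3.**

(A) For some $R_0\ge1$, we have $|k_j(z)|\le C|k_j(z')|$ whenever $|z|,|z'|\ge R_0$ and $|z-z'|\le1$.

(B) For every cube $Q$ there are cubes $Q',Q''$ within distance $C$ of $Q$ such that $\sup_{Q'}f_j\le C\inf_Qf_j$ and $\sup_Qf_j\le C\inf_{Q''}f_j$.

(C) $\liminf_n\inf_{|z|\le R}f_j(z)/p_j>0$ for every $R$.

**Remark 2.1.**

1. If the design does not depend on $n$, then 2(D) is automatic and 2(B) says that $f_j$ is continuous and positive at the origin. For $m=1$ this is all that Assumption 2 requires.

2. Condition 2(A) is the usual angle condition for additive models [see Wahl (2014)]. Both 2(A) and 2(C) hold for independent blocks. For $d_j=1$ and fixed marginals as in part 1, they also hold for every nondegenerate Gaussian copula. In that case $\kappa$ can be taken as the smallest eigenvalue of the correlation matrix [Guo and Zhang (2022)].

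3. Conditions 3(B) and 3(C) hold if $f_j(z)\asymp\varphi(|z-z_0|)$ for a fixed bounded, positive and nonincreasing $\varphi$. The uniform design on $[-1/a_n,1/a_n]^d$ satisfies all design conditions if $a_n\to0$ and $na_n^{d_j}\to\infty$.

4. Hildebrandt et al. (2014) assume that $\int|\Phi_{\theta_j}(\nu)||\nu|^{s_j}d\nu$ and $\int|g_j|\rho$ are finite, where $s_j$ is their $s-1$. Suppose in addition that $\theta_j$ is integrable and $|\Phi_{\psi_j}(\nu)|\le C(1+|\nu|)^{-d_j/2}$. Then $|\Phi_{g_j}|^2\le C|\Phi_{\theta_j}|(1+|\nu|)^{-d_j}$. Such a signal therefore belongs to $\Theta$ for some $L$ if $2t_j\le d_j+s_j$.

5. Our assumptions are not weaker in every respect. The smoothness of $\Phi_K$, the pointwise form of 1(A), condition 1(B) and Assumption 2 are not imposed in that paper.

**Example 2.2.** The following convolution functions satisfy Assumptions 1 and 3(A). In (b)–(d) we take $d_j=1$, and the formulas hold for $z\ne0$.

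(a) For products of Laplace densities, or of Gamma densities with integer shape, $1/\Phi_{\psi_j}$ is a polynomial. Thus $k_j=0$ away from the origin.

(b) For the Gamma density with rate $\lambda$ and shape $\beta\notin\mathbb N$, we have $\beta_j=\beta$ and
$$k_j(z)=\frac{|z|^{-\beta-1}e^{-\lambda|z|}}{\lambda^{\beta}\,\Gamma(-\beta)}\,1\{z<0\}.$$

(c) For a proper mixture of two centered Laplace densities with rates $\lambda_1<\lambda_2$,
$$\frac1{\Phi_{\psi_j}(\nu)}=\frac{(1+\nu^2/\lambda_1^2)(1+\nu^2/\lambda_2^2)}{1+\nu^2/\lambda^2}$$
with some $\lambda\in(\lambda_1,\lambda_2)$. Hence $\beta_j=2$, and $k_j$ is a nonzero multiple of $e^{-\lambda|z|}$.

(d) For the Linnik density, $1/\Phi_{\psi_j}(\nu)=1+|\nu|^\alpha$ with $0<\alpha<2$. Here $\beta_j=\alpha$, and $k_j$ is a nonzero multiple of $|z|^{-1-\alpha}$.

## 3 Asymptotic properties

Two quantities govern the results. The first is

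$$v_n=\sum_{j=1}^m\frac{\|W_j\|_2^2}{N_j}=(1+o(1))\sum_{j=1}^m\frac{c_j}{nf_j(0)\,h_j^{2\beta_j+d_j}},\qquad c_j=\frac1{(2\pi)^{d_j}}\int|\Phi_KA_j|^2 .\tag{3.1}$$

The second measures how much of the inverse kernel lies in regions with few observations. Put

$$E_j=\{|z|>\delta:\ nf_j(z)<\rho(z)\},\qquad M_j=\int\min(\rho,nf_j),$$

and define

$$T_j(u)^2=\int_{|z|>\delta}\frac{u^2}{\rho+nf_j}+\frac1{M_j}\Big(\int_{E_j}u\Big)^2,\qquad \tau_n^2=\sum_{j=1}^mT_j(k_j)^2 .\tag{3.2}$$

The second summand of $T_j^2$ comes from the unknown constant $\theta_0$. Note that $\tau_n$ does not depend on the bandwidths.

### 3.1 Weak convergence

**Theorem 3.1.** *Let Assumptions 1 and 2 hold, and suppose that*

$$v_n\to0,\qquad \sum_jh_j^{2s_j}=O(v_n),\qquad \tau_n^2=o(v_n).$$

*Then, uniformly in $\theta\in\Theta$,*

$$\frac{\hat\theta-\theta(0)-B_n}{\sigma\sqrt{v_n}}\Rightarrow\mathcal N(0,1),$$

*where*

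$$B_n=\sum_j\int K(z)\{\theta_j(h_jz)-\theta_j(0)\}\,dz=O\Big(\sum_jh_j^{s_j}\Big).$$

*Moreover $|\hat w|^2/v_n\to1$ in probability.*

**Remark 3.2.** The variance $\sigma^2v_n$ depends on the design only through $f_1(0),\dots,f_m(0)$. Its $j$th summand is the variance obtained when all other components are known, as the case $m=1$ shows. Dependence between the predictors therefore costs nothing to first order. The variances in Hildebrandt et al. (2014) and Bissantz et al. (2013) contain $\sigma^2+g^2$ and $\sigma^2+g_j^2$, respectively, in place of $\sigma^2$. By the last assertion of the theorem, the estimator can be standardized without estimating a density.

### 3.2 The minimax rate

Define

$$\mathcal R_n=\sum_{j=1}^mN_j^{-2s_j/(2s_j+2\beta_j+d_j)}+\tau_n^2 .$$

**Theorem 3.3.** *Let Assumptions 1 and 2(B) hold, and let $n$ be sufficiently large.*

(a) *If 2(A) holds and $h_j\asymp N_j^{-1/(2s_j+2\beta_j+d_j)}$, then*
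$$\sup_{\theta\in\Theta}E(\hat\theta-\theta(0))^2\le C\mathcal R_n .$$

(b) *If Assumption 3 holds and the errors are normal, then every estimator $\tilde\theta$, even one that uses the law of $\xi$, satisfies*
$$\sup_{\theta\in\Theta}P\big(|\tilde\theta-\theta(0)|^2\ge c\,\mathcal R_n\big)\ge1/4 .$$

Under the combined assumptions the minimax mean squared error is thus of exact order $\mathcal R_n$, whether or not the design is known. By part (b), errors of order $o_P(\sqrt{\mathcal R_n})$ cannot be achieved uniformly over $\Theta$. At every rate slower than $\sqrt{\mathcal R_n}$ a centered normal limit is available.

**Corollary 3.4.** *Let Assumptions 1 and 2 hold, and let $V_n\to0$ with $\mathcal R_n=o(V_n)$. For $h_j=(N_jV_n)^{-1/(2\beta_j+d_j)}$ we have $v_n\asymp V_n$ and, uniformly in $\theta\in\Theta$,*

$$\frac{\hat\theta-\theta(0)}{\sigma|\hat w|}\Rightarrow\mathcal N(0,1).$$

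**Remark 3.5.** In Example 2.2(a) we have $\tau_n=0$. The classical rate is then attained however light the tails of the design are, and even if its support is compact.

For Examples 2.2(b)–(d), the order of $T_j(k_j)^2$ is given in the following table. Here $a=\beta+1$ in (b) and $a=0$ in (c).

| $f_j(z)\asymp$ | Examples (b), (c) | Example (d) |
|---|---|---|
| $(1+\lvert z\rvert)^{-\mu}$ | $n^{-1}$ | $n^{-(1+2\alpha+r)/(\mu+r)}$ if $\mu>1+2\alpha$ |
| $e^{-\mu\lvert z\rvert}$ | $n^{-2\lambda/\mu}(\log n)^{2\lambda r/\mu-r-2a}$ if $\mu>2\lambda$ | $(\log n)^{-(1+2\alpha+r)}$ |
| $e^{-z^2/2}$ | $(\log n)^{-a-r/2}\,e^{-2\lambda\sqrt{2\log n}}$ | $(\log n)^{-(1+2\alpha+r)/2}$ |

For the remaining values of $\mu$ the term is $O(n^{-1}\log n)$ and hence negligible.

Consider standard normal predictors. The classical polynomial rate holds for a Gamma convolution function of integer shape, while no estimator has a polynomial rate for any other shape. Likewise, an arbitrarily small admixture of a second Laplace density destroys the polynomial rate of the Laplace model. The dependence on the design tails in the earlier theorems can therefore be removed for some convolution functions and is unavoidable for others.

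## 4 Dependent data

Hildebrandt et al. (2014, Theorem 4.1 and Remark 4.3) treat MA($q$) errors and note that their cumulant argument does not extend to general MA($\infty$) errors. Under a random design the weights (2.2) are exchangeable. This allows us to use a permutation argument instead. Write $\bar\varepsilon_n=n^{-1}\sum_i\varepsilon_i$.

**Theorem 4.1.** *Let $(\varepsilon_i)$ be strictly stationary and ergodic with mean zero and variance $\sigma^2\in(0,\infty)$, and independent of the predictors. Under the other assumptions of Theorem 3.1, uniformly in $\theta\in\Theta$,*

$$\frac{\hat\theta-\theta(0)-B_n-\bar\varepsilon_n}{\sigma\sqrt{v_n}}\Rightarrow\mathcal N(0,1).$$

**Remark 4.2.** Since $nv_n\to\infty$, the term $\bar\varepsilon_n$ can be dropped if the autocovariances are absolutely summable. This covers MA($\infty$) processes with i.i.d. innovations and absolutely summable coefficients. The limit involves the marginal variance of the errors, not their long-run variance. Long memory enters only through $\bar\varepsilon_n$, in agreement with the minimax results of Yang (2001) for direct regression.

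## 5 Appendix

Since $t_j>d_j/2$, the Sobolev embedding theorem gives a $\gamma>0$ such that

$$\sup_x\|e_x\|\le C,\qquad |u_j(y)-u_j(y')|\le C|y-y'|^\gamma\|u\|\quad(u\in\mathcal H).\tag{5.1}$$

We begin with three lemmas.

**Lemma 5.1.** *Under Assumption 1 the following hold as $h_j\to0$.*

(a) *$h_j^{2\beta_j+d_j}\|W_j\|_2^2\to c_j>0$. For every $\eta>0$ we have $\int_{|z|>\eta}W_j^2=o(\|W_j\|_2^2)$. Also $\int_{|z|\le1}|W_j|=o(\|W_j\|_2)$.*

(b) *The $L^1$ and $L^2$ norms of $W_j-k_j$ on $\{|z|>\delta\}$ are $O(h_j^q)$ for every $q$.*

(c) *$\int W_j=1$. For $\theta\in\Theta$ we have $\ell(g)=\theta(0)+B_n$ and $|B_n|\le C\sum_jh_j^{s_j}$.*

*Proof.* We omit the index $j$.

(a) The function $h^{\beta+d}W(h\,\cdot)$ is the Fourier integral of $\Phi_K(\nu)h^\beta/\Phi_\psi(\nu/h)$. This integrand is uniformly bounded and has fixed compact support. By dominated convergence and Parseval's identity, $h^{\beta+d}W(h\,\cdot)$ converges in $L^2$. The first two claims follow. For the third, note that

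$$\int_{|z|\le1}|W|\le C\eta^{d/2}\|W\|_2+C\|W1_{\{|z|>\eta\}}\|_2,$$

and let first $h\to0$ and then $\eta\to0$.

(b) We have $W=K_h*k$ with $K_h=h^{-d}K(\cdot/h)$. Use a smooth cutoff to write $k=k^0+k^1$, where the distribution $k^0$ has compact support in $\{|z|<\delta/2\}$ and $k^1$ vanishes near the origin.

All derivatives of $k^1$ are integrable, hence bounded and square integrable. All moments of $K$ of positive order vanish. Taylor's formula therefore gives $\|K_h*k^1-k^1\|_p=O(h^q)$ for $p=1,2$.

The distribution $k^0$ has some finite order $q_0$. For $|z|>\delta$ and every $q'$ it follows that $|K_h*k^0(z)|\le Ch^{-d-q_0}(|z|/h)^{-q'}$. This proves (b).

(c) By (b), $W$ is integrable. Comparing Fourier transforms gives $\int W=1$ and $\int W(z)\psi(z-y)\,dz=K_h(y)$. Fubini's theorem now yields the formula for $\ell(g)$, and Taylor's formula bounds $B_n$. ∎

Assumption 2(B) implies $p_j\le C$ and $M_j\ge c$. In particular $nv_n\to\infty$. Each $T_j$ is a seminorm, bounded by a multiple of the sum of the $L^1$ and $L^2$ norms on $\{|z|>\delta\}$. Lemma 5.1(b) thus gives

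$$\tilde\tau_n^2:=\sum_jT_j(W_j)^2\le2\tau_n^2+o\Big(\sum_jh_j^{2s_j}\Big).\tag{5.2}$$

For $\phi\in\mathcal H$ define

$$\Lambda(\phi)=\min_{w\in\mathbb R^n}\big\{|w|^2+\|\phi-Zw\|^2\big\}=\langle\phi,(I+ZZ^*)^{-1}\phi\rangle .$$

This is a nonnegative quadratic form with $\Lambda(\phi)\le\|\phi\|^2$. The minimum is attained at $w=(I+Z^*Z)^{-1}Z^*\phi$. The next lemma is the comparison argument credited in the introduction.

**Lemma 5.2.** *For every fixed $\phi\in\mathcal H$ and every square integrable $\omega=\omega(\xi)$,*

$$E\Lambda(\phi)\le Cn^{-1}E\omega^2+\|\phi-E[\omega e_\xi]\|^2 .$$

*Proof.* Take $w_i=\omega(X_i)/n$. Then $E|w|^2=E\omega^2/n$ and $E[Zw]=E[\omega e_\xi]$. By independence and (5.1), $E\|Zw-E[Zw]\|^2\le CE\omega^2/n$. ∎

We now construct a suitable $\omega$. Let $\mathcal A$ be the space of sums $\sum_ju_j(\xi_j)$ with centered, square integrable terms. By 2(A), this space is closed in $L^2$ and the terms are unique.

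For square integrable $b=(b_1(\xi_1),\dots,b_m(\xi_m))$, let $Jb\in\mathcal A$ be the Riesz representer of the functional $u\mapsto\sum_jE[b_ju_j]$ on $\mathcal A$. The map $J$ is linear, and 2(A) gives

$$E(Jb)^2\le\kappa^{-1}\sum_jEb_j^2 .\tag{5.3}$$

If $Eb_j=1$ for all $j$, then for every $u\in\mathcal H$

$$E[(1+Jb)u]=u_0+\sum_jEu_j+\sum_jE[b_j(u_j-Eu_j)]=u_0+\sum_jE[b_ju_j].\tag{5.4}$$

In each dimension fix a smooth function $0\le\chi\le1$ which is supported in $\{|z|\le\delta\}$ and equals one near the origin. Put

$$a_j^0=\chi W_j/p_j,\qquad \omega_0(x)=\sum_ja_j^0(x_j).$$

By 2(B), 2(C) and Lemma 5.1(a), for $l\ne j$,

$$E|a_j^0(\xi_j)|+\big\|E[a_j^0(\xi_j)\mid\xi_l]\big\|_\infty\le C\int_{|z|\le\delta}|W_j|=o(\sqrt{nv_n}).\tag{5.5}$$

If $m=1$, only the first term is present.

**Lemma 5.3.** *Under Assumptions 1, 2(A) and 2(B) there is an $\omega$ with*

$$\|\ell-E[\omega e_\xi]\|\le2\tilde\tau_n,\qquad E\omega^2\le Cn(v_n+\tilde\tau_n^2).$$

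*If 2(C) also holds, then $E(\omega-\omega_0)^2\le o(nv_n)+Cn\tilde\tau_n^2$.*

*Proof.* Let $G_j=\min(\rho,nf_j)$ and $y_j=M_j^{-1}\int_{E_j}W_j$. Define

$$D_j=W_j1_{E_j}-y_jG_j,\qquad a_j=(W_j-D_j)/f_j .$$

The numerator of $a_j$ vanishes where $f_j=0$, and we set $a_j=0$ there. Since $\int D_j=0$, we have $Ea_j(\xi_j)=1$. Write

$$a_j=\frac{W_j1_{\{|z|\le\delta\}}}{f_j}+a_j^1,\qquad a_j^1=\frac{W_j1_{\{|z|>\delta\}\setminus E_j}+y_jG_j}{f_j}.$$

On $E_j$ we have $\rho+nf_j\le2\rho$. On $\{|z|>\delta\}\setminus E_j$ we have $\rho+nf_j\le2nf_j$. Moreover $G_j^2/\rho\le G_j$ and $G_j^2/(nf_j)\le G_j$. Consequently

$$\int D_j^2/\rho\le4T_j(W_j)^2,\qquad E(a_j^1)^2\le4nT_j(W_j)^2 .\tag{5.6}$$

Take $\omega=1+Ja$. By (5.4), $\ell(u)-E[\omega u]=\sum_j\int D_ju_j$. The Cauchy–Schwarz inequality and (5.6) give the first claim. The second follows from (5.3), because $Ea_j^2\le4\|W_j\|_2^2/p_j+8nT_j(W_j)^2$.

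For the last claim, note that $\omega_0-E\omega_0\in\mathcal A$. It equals $Jb$ for

$$b_l=E[\omega_0\mid\xi_l]=a_l^0+\sum_{j\ne l}E[a_j^0\mid\xi_l].$$

Hence $\omega-\omega_0=1-E\omega_0+J(a-b)$. By (5.3), (5.5) and (5.6),

$$E(\omega-\omega_0)^2\le o(nv_n)+Cn\tilde\tau_n^2+C\sum_j\frac1{p_j}\int_{|z|\le\delta}W_j^2\Big(1-\frac{\chi f_j}{p_j}\Big)^2 .$$

The last bracket is bounded and tends to zero as $z\to0$, uniformly in $n$. By Lemma 5.1(a) the sum is $o(nv_n)$. ∎

**Proof of Theorem 3.1.** By (5.2) we have $\tilde\tau_n^2=o(v_n)$. Put $u^*=\omega_0/n\in\mathcal H$ and $w^0=Z^*u^*$, so that $w_i^0=\omega_0(X_i)/n$. We show that $\hat w$ is close to $w^0$.

*Step 1: the weights $w^0$.* The spectrum of $W_j$ lies in a ball of radius $C/h_j$. Hence $\|\chi W_j\|_{H^{t_j}}\le Ch_j^{-t_j}\|W_j\|_2$. Since $N_jh_j^{2t_j}\ge N_jh_j^{2\beta_j+d_j}\ge c/v_n$, we obtain

$$\|u^*\|^2\le C\sum_j\frac{\|W_j\|_2^2}{N_j^2h_j^{2t_j}}\le Cv_n^2,\qquad \max_i|w_i^0|\le Cv_n .\tag{5.7}$$

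Lemma 5.1(a) and 2(B) give $E(a_j^0)^2=(1+o(1))\|W_j\|_2^2/p_j$. By (5.5), $E[a_j^0a_l^0]=o(nv_n)$ for $j\ne l$. Thus $E|w^0|^2=(1+o(1))v_n$. By (5.7), $\operatorname{Var}(|w^0|^2)\le Cv_n^2E|w^0|^2=O(v_n^3)$. It follows that $|w^0|^2/v_n\to1$ in probability.

*Step 2: the sampling error.* Let $\zeta=Zw^0-E[\omega_0e_\xi]$. We claim that

$$E\Lambda(\zeta)=o(v_n).\tag{5.8}$$

Split the sample into two parts, each of size at least $n/3$. Write $\zeta=\zeta'+\zeta''$ for the corresponding centered sums. Since $\Lambda(\zeta)\le2\Lambda(\zeta')+2\Lambda(\zeta'')$, it suffices by symmetry to treat $\zeta'$.

Let $\Lambda''$ be defined as $\Lambda$, using only the second part of the sample. Then $\Lambda\le\Lambda''$, and $\bar\Lambda(\phi)=E\Lambda''(\phi)$ is a deterministic nonnegative quadratic form. The summands of $\zeta'$ are centered, mutually independent and independent of $\Lambda''$. Therefore

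$$E\Lambda(\zeta')\le E\bar\Lambda(\zeta')\le n^{-1}E\big[\omega_0(\xi)^2\,\bar\Lambda(e_\xi)\big].\tag{5.9}$$

Fix $\eta\in(0,\delta)$ and put $\pi_l(y)=\min\{1,1/(nF_l(y,\eta))\}$. We show that

$$\bar\Lambda(e_x)\le C\eta^{2\gamma}+C\sum_l\pi_l(x_l),\tag{5.10}$$

where $C$ does not depend on $\eta$. If some $\pi_l(x_l)$ equals one, this follows from (5.1). Otherwise let $b_l(y)=1\{|y-x_l|\le\eta\}/F_l(x_l,\eta)$. By (5.4) and (5.1),

$$\|e_x-E[(1+Jb)e_\xi]\|\le C\eta^\gamma .$$

By (5.3), $E(1+Jb)^2\le C\sum_l1/F_l(x_l,\eta)$. Lemma 5.2, applied to the second part of the sample, gives (5.10).

For $l\ne j$, Assumptions 2(C) and 2(D) imply

$$E\big[a_j^0(\xi_j)^2\pi_l(\xi_l)\big]\le Cp_j^{-1}\|W_j\|_2^2\,E\pi_l(\xi_l)=o(nv_n).$$

For $l=j$ the left side is also $o(nv_n)$, because $\pi_j(y)\le C/(N_j\eta^{d_j})$ for $|y|\le\delta$. Hence (5.9) is at most $(C\eta^{2\gamma}+o(1))v_n$. Letting $\eta\to0$ proves (5.8).

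*Step 3: comparison of the weights.* Put

$$\phi=\ell-u^*-Zw^0=(\ell-E[\omega_0e_\xi])-\zeta-u^* .$$

Apply Lemma 5.2 with the weight $\omega-\omega_0$, where $\omega$ is taken from Lemma 5.3. This gives $E\Lambda(\ell-E[\omega_0e_\xi])=o(v_n)$. Together with (5.7) and (5.8), we obtain $E\Lambda(\phi)=o(v_n)$.

Since $(I+Z^*Z)w^0=Z^*(u^*+Zw^0)$, formula (2.2) yields $\hat w-w^0=(I+Z^*Z)^{-1}Z^*\phi$. This is the minimizer in the definition of $\Lambda(\phi)$. Hence

$$|\hat w-w^0|^2+\|\ell-u^*-Z\hat w\|^2=\Lambda(\phi)=o_P(v_n).$$

By Step 1 it follows that

$$|\hat w|^2=(1+o_P(1))v_n,\qquad \max_i\hat w_i^2=o_P(v_n),\qquad \|Z\hat w-\ell\|^2=o_P(v_n).\tag{5.11}$$

*Step 4: conclusion.* By Lemma 5.1(c),

$$\hat\theta-\theta(0)-B_n=\sum_i\hat w_i\varepsilon_i+\langle Z\hat w-\ell,g\rangle .\tag{5.12}$$

The last term is bounded in absolute value by $L\|Z\hat w-\ell\|=o_P(\sqrt{v_n})$, uniformly in $\Theta$. The first term does not depend on $\theta$. Given the predictors, it is a weighted sum of i.i.d. variables with $\max_i|\hat w_i|/|\hat w|\to0$ in probability. Lindeberg's theorem completes the proof. ∎

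**Proof of Theorem 3.3(a).** By (5.12), the mean squared error is at most

$$\sigma^2E|\hat w|^2+2L^2E\|Z\hat w-\ell\|^2+2B_n^2\le CE\Lambda(\ell)+C\sum_jh_j^{2s_j}.$$

Lemmas 5.2 and 5.3 give $E\Lambda(\ell)\le C(v_n+\tilde\tau_n^2)$. The assertion follows from (3.1), (5.2) and the choice of the bandwidths. ∎

**Proof of Theorem 3.3(b).** For a nonzero additive signal put

$$S(\theta)^2=\max_j\|\theta_j\|_{C^{s_j}}^2+\|g\|^2+nEg(\xi)^2,\qquad \Omega_n=\sup_\theta\frac{\theta(0)^2}{S(\theta)^2}.$$

The signals $0$ and $\min(L,\sigma)\,\theta/S(\theta)$ belong to $\Theta$. The Kullback–Leibler divergence between the corresponding laws of the sample is at most $1/2$. By Pinsker's inequality, their total variation distance is also at most $1/2$. Le Cam's two-point argument thus reduces the assertion to $\Omega_n\ge c\mathcal R_n$.

We fix $j$ and bound $\Omega_n$ from below by each of the three terms which block $j$ contributes to $\mathcal R_n$. All other components of the signal are set to zero.

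For real $g_j\in C_c^\infty$ define $\theta_j$ by $\Phi_{\theta_j}=\Phi_{g_j}/\Phi_{\psi_j}$. Then $\psi_j*\theta_j=g_j$, and $\theta_j(0)$ is the value of the distribution $k_j$ at $g_j$. For an integer $q>s_j+\beta_j+d_j/2$,

$$\|\theta_j\|_{C^{s_j}}\le C\int(1+|\nu|)^{s_j+\beta_j}|\Phi_{g_j}(\nu)|\,d\nu\le C\|g_j\|_{H^q}.\tag{5.13}$$

Note that $q\ge t_j$.

*The classical term.* Since $A_j$ is a nonzero tempered function, there is a real $\varphi\in C_c^\infty$ with $\int\Phi_\varphi A_j\ne0$. Take

$$\theta_0=0,\qquad g_j=h^{s_j+\beta_j}\varphi(\cdot/h),\qquad h=N_j^{-1/(2s_j+2\beta_j+d_j)} .$$

The integral in (5.13) is bounded. So is $\|g\|$, because $t_j\le\beta_j+d_j/2$. By 2(B), $nEg^2\le C$. Dominated convergence gives $h^{-s_j}\theta(0)\to(2\pi)^{-d_j}\int\Phi_\varphi A_j$. Hence

$$\Omega_n\ge cN_j^{-2s_j/(2s_j+2\beta_j+d_j)}\ge c/N_j .\tag{5.14}$$

*The first tail term.* Let $I_j=\int_{|z|>\delta}k_j^2/(\rho+nf_j)$. For a cube $Q$ write $\rho_Q=\sup_Q\rho$ and $f_Q=\sup_Qf_j$. For $Q\subset\{|z|\ge R_0\}$ put $k_Q=\inf_Q|k_j|$, and let

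$$\Sigma=\sum_{Q\subset\{|z|\ge R_0\}}\frac{k_Q^2}{\rho_Q+nf_Q}<\infty .$$

Choose a sufficiently large constant $R_1$. If $Q$ meets $\{|z|>R_1\}$, then 3(B) and a bounded number of applications of 3(A) give

$$\int_Q\frac{k_j^2}{\rho+nf_j}\le\frac{Ck_{Q'}^2}{\rho_{Q'}+nf_{Q'}} .$$

Each cube occurs as $Q'$ for a bounded number of cubes $Q$. By 3(C), the region $\delta<|z|\le R_1$ contributes $O(1/N_j)$ to $I_j$. Thus $I_j\le C\Sigma+C/N_j$.

Suppose $\Sigma>0$, and choose finitely many cubes with $k_Q>0$ whose terms add up to $\Sigma'\ge\Sigma/2$. On each of them $k_j$ has a constant sign $\epsilon_Q$. Let $\varphi_Q$ be translates of one smooth nonnegative function with integral one, supported in the interior of $Q$. Summing over the chosen cubes, take

$$\theta_0=0,\qquad g_j=\sum_Q\frac{\epsilon_Qk_Q}{\rho_Q+nf_Q}\,\varphi_Q .$$

Then $\theta(0)=\int k_jg_j\ge\Sigma'$. The supports are disjoint and $\rho_Q\ge1$, so (5.13) gives $S(\theta)^2\le C\Sigma'$. Hence $\Omega_n\ge c\Sigma$, and with (5.14),

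$$I_j\le C\Omega_n .\tag{5.15}$$

*The second tail term.* Let $Q^*$ be the union of $Q$ and all cubes touching it. Take a smooth partition of unity $(\chi_Q)$, consisting of translates of one nonnegative function, with $\chi_Q$ supported in $Q^*$. The family

$$\mathcal Q=\{Q:\ nP(\xi_j\in Q^*)\ge\rho_Q\}$$

is finite. Put $U=\sum_{Q\in\mathcal Q}\chi_Q$, so that $1-U=\sum_{Q\notin\mathcal Q}\chi_Q$. Then

$$\|U\|_{H^q}^2+\int U^2\rho+n\int(1-U)^2f_j\le C\sum_Q\min\{\rho_Q,nP(\xi_j\in Q^*)\}\le C\sum_Q\min(\rho_Q,nf_Q)\le CM_j .\tag{5.16}$$

The last step uses $\min(\rho_Q,nf_Q)\le C\int_{Q''}\min(\rho,nf_j)$, which follows from 3(B).

Take $\theta_0=1$ and $g_j=-U$. Since $M_j\ge c$, (5.13) and (5.16) give $S(\theta)^2\le CM_j$. Therefore $\theta(0)^2\le CM_j\Omega_n$.

By 3(C) and $N_j\to\infty$, we have $U=1$ on $\{|z|\le\delta\}$ for large $n$. Since $\int W_j=1$,

$$1-\int W_jU=\int_{|z|>\delta}W_j(1-U).$$

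Keep $n$ fixed and let $h_j\to0$ in this identity. By Lemma 5.1(b) we get $\theta(0)=\int_{|z|>\delta}k_j(1-U)$. The Cauchy–Schwarz inequality and (5.16) now yield

$$\Big(\theta(0)-\int_{E_j}k_j\Big)^2\le I_j\int_{|z|>\delta}(1-U-1_{E_j})^2(\rho+nf_j)\le2I_j\Big(\int U^2\rho+n\int(1-U)^2f_j\Big)\le CI_jM_j .$$

By (5.15), it follows that $M_j^{-1}\big(\int_{E_j}k_j\big)^2\le C\Omega_n$. Summing the three bounds over $j$ gives $\mathcal R_n\le C\Omega_n$. ∎

**Proof of Corollary 3.4.** The condition $N_j^{-2s_j/(2s_j+2\beta_j+d_j)}=o(V_n)$ is equivalent to $h_j^{2s_j}=o(V_n)$. In particular $h_j\to0$, and (3.1) gives $v_n/V_n\to\sum_jc_j$. Thus Theorem 3.1 applies with $B_n=o(\sqrt{v_n})$. ∎

**Proof of the orders in Remark 3.5.** In each row $\varphi(|z|)\le f_j(z)\le C\varphi(|z|)$, where $\varphi$ is a constant multiple of the stated function. Let $z_n$ solve $n\varphi(z_n)=(1+z_n)^r$. Then $E_j\subset\{|z|>z_n\}$ and $M_j\ge cz_n^{1+r}$. For the kernels considered,

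$$\Big(\int_{|z|>z_n}|k_j|\Big)^2\le C\Big(\int_{z_n<|z|<2z_n}|k_j|\Big)^2\le Cz_n^{1+r}\int_{|z|>z_n}k_j^2/\rho .$$

The second term in (3.2) is therefore dominated by the first, and

$$T_j(k_j)^2\asymp\frac1n\int_{\delta<|z|\le z_n}\frac{k_j(z)^2}{\varphi(|z|)}\,dz+\int_{|z|>z_n}\frac{k_j(z)^2}{\rho(z)}\,dz .$$

In the three rows we have, respectively,

$$z_n\asymp n^{1/(\mu+r)},\qquad \mu z_n=\log n-r\log\log n+O(1),\qquad z_n=\sqrt{2\log n}+o(1).$$

The second integral is of order $z_n^{-2a-r}e^{-2\lambda z_n}$ in Examples (b) and (c), and of order $z_n^{-1-2\alpha-r}$ in Example (d). The first term is at most of the same order in every entry except the upper left one, where it is of order $1/n$. For the values of $\mu$ excluded from the table, both terms are $O(n^{-1}\log n)$. ∎

**Proof of Theorem 4.1.** We use the following consequence of Hájek (1961, Theorem 4.1). Let $a_i,b_i$ ($i\le n$) be real triangular arrays with

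$$\sum_i a_i=\sum_i b_i=0,\qquad \sum_i a_i^2=1,\qquad \sum_i b_i^2=n,\qquad \max_i|a_i|\to0,\qquad \max_ib_i^2/n\to0 .$$

Suppose that $n^{-1}\sum_{i,l}a_i^2b_l^2\,1\{|a_ib_l|>\eta\}\to0$ for every $\eta>0$. Then $\sum_ia_{\Pi(i)}b_i\Rightarrow\mathcal N(0,1)$ for a uniform random permutation $\Pi$.

The relations (5.11) and (5.12) do not depend on the law of the errors. Applying $Z\hat w-\ell$ to the constant function gives $\sum_i\hat w_i=1+o_P(\sqrt{v_n})$. With $\bar w=n^{-1}\sum_i\hat w_i$, we obtain

$$\hat\theta-\theta(0)-B_n-\bar\varepsilon_n=\sum_i(\hat w_i-\bar w)(\varepsilon_i-\bar\varepsilon_n)+o_P(\sqrt{v_n}),$$

uniformly in $\Theta$. Since $nv_n\to\infty$, the first two relations in (5.11) also hold for the centered weights.

The vector $\hat w$ is exchangeable and independent of the errors. The law of the sum is therefore unchanged if the weights are permuted by an independent uniform permutation.

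Let $a_i$ and $b_i$ be the normalized versions of $\hat w_i-\bar w$ and $\varepsilon_i-\bar\varepsilon_n$. By the ergodic theorem, almost surely,

$$\frac1n\sum_l(\varepsilon_l-\bar\varepsilon_n)^2\to\sigma^2,\qquad \lim_{M\to\infty}\limsup_n\frac1n\sum_lb_l^2\,1\{|b_l|>M\}=0 .$$

The second relation implies $\max_lb_l^2/n\to0$. The double sum in Hájek's condition is at most $n^{-1}\sum_lb_l^2\,1\{|b_l|>\eta/\max_i|a_i|\}$, which tends to zero in probability. We apply Hájek's theorem conditionally on the predictors and the errors, along subsequences on which these convergences hold almost surely. This proves the assertion. ∎
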